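# Uniform Schur Complement Bounds at Nearly Linear Cost near the Central Path of Poisson Control with State and Control Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** For interior point methods in PDE-constrained optimization, Pearson and Gondzio showed that the 'matching' approximation of the Schur complement gives preconditioned eigenvalues of at least $1/2$. We address the missing upper bound when state and control constraints are imposed together. We consider Poisson control on the unit square or cube, with a uniform grid of $N$ nodes, a lumped mass matrix, a bounded desired state, and constant bounds that enclose zero strictly. For the matching approximation, the largest eigenvalue can grow like $1/\mu$ on the central path, where $\mu$ is the barrier parameter. We give a different approximation, for which all eigenvalues lie in $[1/2,1]$. For fixed data and regularization parameter, and every iterate in a wide neighbourhood of the central path with $\mu\le1$, it can be constructed and applied in $N\operatorname{polylog}(N/\mu)$ operations in exact arithmetic. The two active sets may overlap, and neither their regularity nor strict complementarity is assumed.

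**Keywords** Interior point methods · PDE-constrained optimization · Preconditioning · Schur complement · Nested dissection

## 1 Introduction

Optimal control problems often restrict both the control applied to a system and the state that results. After discretization, a linear problem of this type becomes a large quadratic program, to which an interior point method (IPM) may be applied. Most of the work then lies in the Newton systems, whose iterative solution depends on approximating the Schur complement

$$S=K(M+D_y)^{-1}K^\top+M(\beta M+D_u)^{-1}M. \tag{1}$$

Here $K$ represents the PDE operator, $M$ is the mass matrix, and $\beta>0$ is the regularization parameter. The diagonal matrices $D_y$ and $D_u$ come from the state and control barriers, and their entries may tend to zero or infinity as the barrier parameter $\mu$ decreases.

Without bound constraints, the matching strategy of Pearson and Wathen [15] gives eigenvalues in $[\frac12,1]$ for Poisson control. Pearson and Gondzio [14, Theorem 1] showed that the lower bound $\frac12$ survives for arbitrary $D_y$ and $D_u$, provided the approximation is invertible. Their upper bound [14, Lemma 1] requires $D_y=D_u=0$, and they identify the uncontrolled entries of these matrices as the obstacle to a general result.

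More is known for a single family of constraints. Schiela and Ulbrich [17] give parameter-dependent estimates for control or state constraints. Porcelli, Simoncini and Tani [16] treat bounds on one linear combination of state and control, with uniform estimates in special cases. For control constraints, a multigrid preconditioner is analysed in [6], and Haaf and Herzog [10] obtain bounds independent of the mesh and the iterate within a proximal method. For simultaneous constraints, integral bounds are considered in [19] and domain decomposition in [1]. We know of no earlier preconditioner for simultaneous pointwise bounds with a proof of both a uniformly bounded spectrum and a cost of $N\operatorname{polylog}(N/\mu)$. Exact nested dissection [8] costs $O(N^{3/2})$ operations in two dimensions and $O(N^2)$ in three.

In this paper we recover the interval $[\frac12,1]$ at such a cost, for the Poisson problem and the nearly central iterates of Section 2. The matching approximation cannot achieve this, so we replace it by a variant of the factorizations of Ho and Ying [11] and Cambier et al. [4]. These are efficient only when certain numerical ranks are small, which is false for general $D_y$ and $D_u$. Our main contribution is to prove that it is true near the central path. The reason is that a nearly active control bound forces the state to be curved, so that the state can approach its own bound only on a thin set.

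Section 2 describes the problem and the iterates. In Section 3 we examine the matching strategy, define the new approximation and state the main result. Section 4 studies the iterates, Section 5 bounds the ranks and the cost, and Section 6 concludes.

## 2 Interior point methods for Poisson control

### 2.1 Newton system

Let $d\in\{2,3\}$, $\Lambda=\{1,\dots,n\}^d$, $N=n^d$ and $h=1/(n+1)$. We regard vectors as functions on $\mathbb Z^d$ that vanish outside $\Lambda$. Put $\Delta f(x)=\sum_{x'\sim x}(f(x')-f(x))$, summing over the $2d$ neighbours of $x$, and let $L$ be the matrix of $-h^{-2}\Delta$ on $\Lambda$. We consider

$$\min_{y,u}\ \tfrac12\|y-\widehat y\|^2+\tfrac\beta2\|u\|^2\quad\text{s.t.}\quad Ly=u,\quad y_a\le y\le y_b,\quad u_a\le u\le u_b, \tag{2}$$

where the norms are Euclidean and the bounds are constants with

$$\sigma:=\min\{-y_a,\,y_b,\,-u_a,\,u_b\}>0.$$

This is the problem of [14] for the five- or seven-point Laplacian with lumped mass, divided by $h^d$ so that $M=I$ and $K=L$. The barrier parameter and the bound multipliers are scaled likewise.

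Let $\lambda$ be the adjoint variable. Let $z_{y,a},z_{y,b},z_{u,a},z_{u,b}$ be the multipliers for the slacks $y-y_a$, $y_b-y$, $u-u_a$, $u_b-u$. All slacks and multipliers are positive. The reduced Newton matrix is

$$\mathcal A=\begin{bmatrix}I+D_y&0&L\\0&\beta I+D_u&-I\\L&-I&0\end{bmatrix},\qquad D_y=\operatorname{diag}\Big(\frac{z_{y,a}}{y-y_a}+\frac{z_{y,b}}{y_b-y}\Big),$$

with $D_u$ defined analogously. Its Schur complement is

$$S=L(I+D_y)^{-1}L+(\beta I+D_u)^{-1}. \tag{3}$$

The extreme eigenvalues $s_{\min},s_{\max}$ of $S$ satisfy

$$s_{\max}/s_{\min}\le\kappa:=(16d^2h^{-4}+\beta^{-1})(\beta+\|D_u\|).$$

### 2.2 A neighbourhood of the central path

Fix any $\Gamma\ge1$. For $0<\mu\le1$, an iterate belongs to $\mathcal N(\mu)$ if, at every node,

$$\mu/\Gamma\le zs\le\Gamma\mu\quad\text{for each slack } s \text{ and its multiplier } z, \tag{4}$$

$$|y-\widehat y+L\lambda-z_{y,a}+z_{y,b}|\le\Gamma, \tag{5}$$

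$$|\beta u-\lambda-z_{u,a}+z_{u,b}|\le\Gamma\sqrt\mu,\qquad |Ly-u|\le\tfrac14\sigma\sqrt\mu. \tag{6}$$

This is the symmetric neighbourhood used in path-following methods [9], with some infeasibility allowed. It contains the central path.

Throughout, $C$ and $c$ denote positive constants depending only on $\beta$, $\Gamma$, the four bounds and an upper bound for $\|\widehat y\|_\infty$. We write $\ell=\log_2(4N/\mu)$.

## 3 Approximating the Schur complement

### 3.1 The matching strategy

Write (1) as $S=XX^\top+YY^\top$, with $X=K(M+D_y)^{-1/2}$ and $Y=M(\beta M+D_u)^{-1/2}$. The matching approximation is $\widehat S_G=(X+Y)(X+Y)^\top$. An upper bound follows from a Cayley transform, a device also used in [16].

**Theorem 1** *Let $M$ be positive diagonal, let $D_y,D_u$ be nonnegative diagonal, and let $K+K^\top$ be positive semidefinite. Let $\theta_i$ be the diagonal entries of $\Theta=M^{-1}(M+D_y)^{1/2}(\beta M+D_u)^{1/2}$. Then $\widehat S_G$ is invertible, and the eigenvalues of $\widehat S_G^{-1}S$ lie in $[\frac12,\frac12(1+\theta_{\max}/\theta_{\min})]$.*

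*Proof* Put $E=(M+D_y)^{-1/2}\Theta^{1/2}$ and $H=EKE$, so that $Y^{-1}X=\Theta^{1/2}H\Theta^{-1/2}$. Since $H+H^\top$ is positive semidefinite, $H+I$ is invertible and $\|(H+I)^{-1}(H-I)\|\le1$. Hence $X+Y$ is invertible, and

$$W:=(X+Y)^{-1}(X-Y)=\Theta^{1/2}\big(I-2(H+I)^{-1}\big)\Theta^{-1/2} \tag{7}$$

satisfies $\|W\|^2\le\theta_{\max}/\theta_{\min}$. Finally, $2S=\widehat S_G+(X-Y)(X-Y)^\top$, so $\widehat S_G^{-1}S$ is similar to $\frac12(I+WW^\top)$. □

The growth that this bound permits does occur.

**Proposition 1** *For each $n\ge2$ and $\beta>0$, there are data for (2) such that the largest eigenvalue of $\widehat S_G^{-1}S$ has exact order $1/\mu$ as $\mu\to0$ along the central path.*

*Proof* Fix a node $i$ with unit vector $e_i$, and let $u^*=e_i$, $y^*=L^{-1}e_i$. By the maximum principle, $y^*$ is positive and attains its maximum only at $i$. Set

$$u_b=-u_a=1,\quad y_b=-y_a=y_i^*,\quad \lambda^*=(\beta+1)e_i,\quad \widehat y=y^*+L\lambda^*+e_i.$$

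The optimality conditions hold with $z_{y,b}=z_{u,b}=e_i$ and $z_{y,a}=z_{u,a}=0$. The active constraints have independent gradients $L^{-1}e_i$ and $e_i$ with respect to $u$. The multipliers are therefore unique, and the central path converges to this point.

It follows that the $i$-th entries of $\mu D_y$ and $\mu D_u$ tend to 1, while all other entries of $D_y$ and $D_u$ tend to 0. Thus $\mu\theta_i\to1$, $\theta_j\to\sqrt\beta$ for $j\ne i$, and $E$ has a positive diagonal limit. The limit of $H+I$ is an irreducible nonsingular M-matrix, so its inverse has positive entries. By (7), $\mu W_{ij}^2$ has a positive limit for $j\ne i$. This gives the lower estimate, and Theorem 1 gives the upper one. □

### 3.2 A multilevel approximation

We now alternate elimination and compression, following [4,11]. Distances in $\mathbb Z^d$ are measured in the maximum norm. The matrix (3) couples only nodes at distance at most 2.

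Let $J$ be least with $2^J\ge n+2$. At level $j\in\{2,\dots,J\}$ put $m=2^j$. The pairs $\{km-1,km\}$, $k\in\mathbb Z$, separate the remaining integers into intervals of length $m-2$. We partition $\mathbb Z^d$ into three kinds of *parts*:

- *cells*, which are products of $d$ intervals;
- *faces*, which are products of one pair and $d-1$ intervals;
- *edge nodes*, which are the remaining single points.

At level 1 every point is an edge node, and at level $J$ the set $\Lambda$ lies in one cell. Each part lies in a single part of the next level, and cells lie in cells. Distinct cells of one level are at distance at least 3.

For a part $F$, let $U_F$ be the union of $F$ and the cells of its level within distance 2 of it. Thus $U_T=T$ for a cell $T$, and for a face, $U_F$ is the box formed by $F$ and its two adjacent cells. If a lower-level part $F'$ lies in $F$, then $U_{F'}\subset U_F$.

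Orthogonality below refers to $\langle p,q\rangle_S=p^\top Sq$. The tolerances are $\tau_j=(3N\kappa)^{j-J-1}$.

> **Multilevel Schur Complement Approximation**
>
> Start from $V_1=\mathbb R^\Lambda$, with the unit vectors as basis, each assigned to its node. For $j=2,\dots,J$:
>
> 1. **Eliminate.** Reassign each basis vector of $V_{j-1}$ to the level-$j$ part containing its old part. For each cell $T$, set aside the span $Z_T$ of its vectors. Subtract from every other basis vector its orthogonal projections onto the spaces $Z_T$. Let $V_j'$ be the span of these modified vectors.
> 2. **Compress.** For each face $F$, write $V_j'=X_F\oplus X_F'$, where $X_F$ is spanned by the vectors assigned to $F$ and $X_F'$ by the others. Compute the singular value decomposition of the matrix of the orthogonal projection $\Psi_F:X_F'\to X_F$. Let $Y_F$ be spanned by the left singular vectors with singular values above $\tau_j$. Set aside the orthogonal complement $Z_F$ of $Y_F$ in $X_F$.
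> 3. **Update.** As basis of $V_j$, take the retained singular vectors, assigned to their faces, and the modified vectors of the edge nodes.

Since $V_J=\{0\}$, every vector has a unique decomposition $p=\sum_Zp_Z$ over the spaces set aside. We define

$$p^\top\widehat Sp=\tfrac43\sum_Z\|p_Z\|_S^2. \tag{8}$$

Operations are counted in exact arithmetic. As is customary, a dense factorization or singular value decomposition of order $k$ counts as $O(k^3)$ operations.

**Theorem 2** *Consider problem (2) with $d\in\{2,3\}$.*

*(i) For all positive diagonal $D_y$ and $D_u$, the eigenvalues of $\widehat S^{-1}S$ lie in $[\frac12,1]$.*

*(ii) For every $0<\mu\le1$ and every iterate in $\mathcal N(\mu)$, a factorization of $\widehat S$ can be computed in $CN\ell^{6d+16}$ operations. Each application of $\widehat S^{-1}$ then takes at most $CN\ell^{4d+10}$ operations.*

*Proof of (i)* We first record some properties that follow by induction on $j$.

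A basis vector assigned to $F$ is supported in $U_F$. Indeed, $Z_T$ is supported in $T$, and a vector supported in $U_F$ is orthogonal to $Z_T$ unless $T\subset U_F$. The spaces $Z_T$ are therefore orthogonal to each other and to $V_j'$.

The basis vectors of $V_j'$, restricted to the complement of the level-$j$ cells, are orthonormal in the Euclidean sense. This holds because Step 1 changes values only within cells, and Step 2 takes orthonormal combinations.

Write $|p|$ for the Euclidean norm of the coefficient vector of $p$. Step 1 is an orthogonal projection that keeps the coefficients, so it cannot increase $\|p\|_S/|p|$. Together with $|p|\le\|p\|$, this gives

$$s_{\min}|p|^2\le\|p\|_S^2\le s_{\max}|p|^2,\qquad p\in V_j'. \tag{9}$$

Now let $z\in Z_F$ and $p=p_1+p_2\in Y_F\oplus X_F'$. Then $\langle z,p\rangle_S=\langle z,\Psi_Fp_2\rangle_S$. The vector $\Psi_Fp_2$ differs from an element of $Y_F$ by a vector of coefficient norm at most $\tau_j|p|$. By (9),

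$$|\langle z,p\rangle_S|\le\sqrt\kappa\,\tau_j\|z\|_S\|p\|_S. \tag{10}$$

Consequently (10) holds whenever $z$ lies in a space set aside at level $j$, and $p$ lies in another such space or in $V_j$. All later spaces are contained in $V_j$. There are at most $N$ nonzero spaces, and $\sqrt\kappa\,\tau_j\le1/(3N)$. Hence

$$\tfrac23\sum_Z\|p_Z\|_S^2\le\|p\|_S^2\le\tfrac43\sum_Z\|p_Z\|_S^2, \tag{11}$$

which proves (i). □

Part (ii) is proved in Sections 4 and 5. The theorem has the following consequence for the Newton system.

**Corollary 1** *Let $\mathcal P=\operatorname{blkdiag}(I+D_y,\beta I+D_u,\widehat S)$. The eigenvalues of $\mathcal P^{-1}\mathcal A$ lie in*

$$\Big[\tfrac{1-\sqrt5}2,\tfrac{1-\sqrt3}2\Big]\cup\{1\}\cup\Big[\tfrac{1+\sqrt3}2,\tfrac{1+\sqrt5}2\Big].$$

*MINRES reduces the preconditioned residual by a factor $\varepsilon\in(0,1)$ in $O(\log(2/\varepsilon))$ steps, with an absolute constant. For iterates in $\mathcal N(\mu)$, each step costs at most $CN\ell^{4d+10}$ operations.*

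*Proof* If $\nu\ne1$ is an eigenvalue, eliminating the primal variables shows that $\nu(\nu-1)$ is an eigenvalue of $\widehat S^{-1}S$. Apply Theorem 2 and the standard MINRES estimate [7, Chapter 4]. □

## 4 Structure of the interior point iterates

### 4.1 Preliminary estimates

Let $Q_r(x)$ be the set of lattice points within distance $r$ of $x$. We write $\|f\|_U$ for the Euclidean norm on $U$, and $\|\nabla f\|_U$ for that of the differences along lattice edges inside $U$. Pointwise, $|\nabla f|^2(x)=\sum_{x'\sim x}(f(x')-f(x))^2$.

A *cutoff of width $\delta$* for a cube $U$ is a function $0\le\chi\le1$ that equals 1 on $U$, vanishes at distance $\delta$ or more from $U$, and satisfies $|\nabla\chi|\le C/\delta$ and $|\Delta\chi|\le C/\delta^2$. Summation by parts gives

$$\|\nabla(\chi f)\|^2=-\sum\chi^2f\Delta f+\sum_{\text{edges }xx'}f(x)f(x')(\chi(x)-\chi(x'))^2.$$

If $U'$ is the set of points within distance $\delta$ of $U$, we obtain the Caccioppoli inequality

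$$\|\nabla f\|_U^2\le\sum_{U'}|f\Delta f|+C\delta^{-2}\|f\|_{U'}^2. \tag{12}$$

We also use three standard facts.

**(F1)** On a cube $U$ of side $\rho$, functions of mean zero satisfy $\|f\|_U\le C\rho\|\nabla f\|_U$. Every function satisfies $(\max_Uf-\min_Uf)^2\le C\log(2\rho)\|\nabla f\|_U^2$. For $d=2$ the latter is [18, Lemma 4.15], and for $d=3$ it follows by using two planar slices.

**(F2)** The first differences of the fundamental solution of $\Delta$ on $\mathbb Z^d$ are $O((1+|x|)^{1-d})$ [12, Chapter 4].

**(F3)** If $f\ge0$ on $Q_{3r+1}(x)$ and $\Delta f=0$ on $Q_{3r}(x)$, then $f+r|\nabla f|\le Cf(x)$ on $Q_r(x)$ [12, Section 6.3].

The adjoint bound in the next lemma is a discrete barrier counterpart of the regularity found by Casas, Mateos and Vexler [5].

**Lemma 1** *For an iterate in $\mathcal N(\mu)$, let $\bar u$ be the nodewise projection of $\lambda/\beta$ onto $[u_a,u_b]$. Then*

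$$\kappa\le CN^4/\mu,\qquad\|u-\bar u\|_\infty\le C\sqrt\mu,\qquad\|\lambda\|_\infty\le C\ell.$$

*Proof* Multiply the expression in (5) by $y$ and sum over $\Lambda$. Using the symmetry of $L$ and substituting for $\lambda$ from (6), we obtain

$$\sum y\,(z_{y,b}-z_{y,a})+\sum(Ly)(z_{u,b}-z_{u,a})\le CN.$$

By (4) and (6), the summands are at least $\sigma(z_{y,a}+z_{y,b})-2\Gamma$ and $\frac34\sigma(z_{u,a}+z_{u,b})-2\Gamma$, respectively. Thus every multiplier is at most $CN$, and every slack is at least $c\mu/N$. Hence $\|D_u\|\le CN^2/\mu$, which bounds $\kappa$.

At a node where $\delta:=u-\bar u>0$, we have $\lambda/\beta\le\bar u$ and $u-u_a\ge\delta$. Then (4) and (6) give $\beta\delta\le\Gamma\mu/\delta+\Gamma\sqrt\mu$, so $\delta\le C\sqrt\mu$. The case $u<\bar u$ is symmetric.

Finally, let $\omega=\{x\in\Lambda:\lambda(x)<-C_0\}$. On $\omega$ we have $z_{u,a}\ge C_0-C$. For a large enough constant $C_0$ this gives $u-u_a\le\sigma/4$, and so $Ly\le-\sigma/2$. Put $s=y_b-y$ on $\mathbb Z^d$. Concavity of the logarithm, together with (4) and (5), shows that on $\omega$

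$$-h^{-2}\Delta\log s\ge\frac{-Ly}{s}\ge\frac{\sigma}{2s},\qquad -h^{-2}\Delta\lambda\ge-C_1-\frac{\Gamma\mu}{s}.$$

The function $\psi(x)=\frac12hx_1(1-hx_1)$ satisfies $-h^{-2}\Delta\psi=1$. Therefore

$$\lambda+(2\Gamma\mu/\sigma)\log s+C_1\psi$$

is superharmonic on $\omega$, and is bounded below by its minimum over the neighbours of $\omega$ outside $\omega$. At those points $\lambda\ge-C_0$. On $\Lambda$ and its neighbours, $|\log s|\le C\ell$ and $0\le\psi\le\frac18$. Hence $\lambda\ge-C\ell$, and the upper bound is symmetric. □

We measure the upper state slack in lattice units by

$$w=h^{-2}(y_b-y).$$

Then $w>0$, and $\Delta w=Ly$ is bounded on $\Lambda$.

**Lemma 2** *There is $c_1\in(0,1)$ with the following property for iterates in $\mathcal N(\mu)$. If $1\le r\le c_1n$ is an integer, $x_0\in\Lambda$ and $w(x_0)\le r^2$, then $Q_{3r}(x_0)\subset\Lambda$ and*

$$w\le Cr^2,\qquad|\nabla w|\le Cr,\qquad y\ge0\qquad\text{on }Q_r(x_0).$$

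*Proof* Comparison with multiples of $\psi$ in each coordinate gives $|y(x)|\le Ch\operatorname{dist}(x,\mathbb Z^d\setminus\Lambda)$. Since $y(x_0)\ge\sigma-c_1^2$, the inclusion follows for small $c_1$.

Convolve the fundamental solution with the restriction of $\Delta w$ to $Q_{3r}(x_0)$, and subtract a constant so that the result $w_1$ vanishes at $x_0$. By (F2), $|\nabla w_1|\le Cr$ and $|w_1|\le Cr^2$ on $Q_{3r+1}(x_0)$. Applying (F3) to $w-w_1+Cr^2$ gives the two estimates, with constants independent of $c_1$. Lastly, $y=y_b-h^2w\ge\sigma-Cc_1^2\ge0$ for small $c_1$. □

### 4.2 Where both constraints are nearly active

A *dyadic cube* is a set $P=\rho k+\{0,\dots,\rho-1\}^d$, with $k\in\mathbb Z^d$ and $\rho$ a power of two. Let $P^*$ be the set of points within distance $\rho$ of $P$. We call $P$ *critical* if $P^*\cap\Lambda$ contains both

- a node at which one of the state slacks is less than $h^2\rho^2$, and
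- a node, possibly different, at which $|u|>\sigma/2$.

The next lemma shows that critical cubes are rare. Its last step adapts the truncation argument by which Caffarelli bounds the size of the free boundary in the obstacle problem [3].

**Lemma 3** *For an iterate in $\mathcal N(\mu)$ and $1\le\rho\le R\le c_1n/10$, at most $C\ell^3R^{d-1}/\rho$ critical cubes of side $\rho$ meet a given cube $Q_R(x)$.*

*Proof* Write $Q_r=Q_r(x)$. By symmetry it suffices to count the cubes whose small slack is $y_b-y$, and we may assume that there is one. Every counted cube has $P^*\subset Q_{3R}$. Lemma 2, with $r=10R$ and with $r=4\rho$, gives $Q_{7R}\subset\Lambda$ and

$$y\ge0,\ \ |\nabla w|\le CR\ \text{ on }Q_{7R};\qquad w\le C_2\rho^2,\ \ |\nabla w|\le C_2\rho\ \text{ on each counted }P. \tag{13}$$

On $Q_{7R}$ the multiplier $z_{y,a}$ is therefore bounded. By (5) and (4),

$$\Delta\lambda=h^2z_{y,b}+O(h^2),\qquad h^2z_{y,b}\ge\mu/(\Gamma w).$$

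Sum the first relation against a cutoff of width $R$ for $Q_{5R}$, move $\Delta$ onto the cutoff, and use $\|\lambda\|_\infty\le C\ell$. This gives the first estimate below, and (12) then gives the second:

$$\sum_{Q_{5R}}\Big(\frac\mu w+|\Delta\lambda|\Big)\le C\ell R^{d-2},\qquad \beta^2\|\nabla\bar u\|_{Q_{4R}}^2\le\|\nabla\lambda\|_{Q_{4R}}^2\le C\ell^2R^{d-2}. \tag{14}$$

Write $\Delta w=\bar u+\xi$. By Lemma 1 and (6), $|\xi|\le C\sqrt\mu$. Choose $c_2>0$ so that $\mu<c_2$ implies $|\xi|\le\sigma/8$ and $|u-\bar u|\le\sigma/8$.

*Case 1: $\mu\ge c_2\rho/R$.* By (13), each counted cube contributes at least $c\mu\rho^{d-2}$ to the first sum in (14). There are thus at most $C\ell(R/\rho)^{d-1}$ of them.

*Case 2: $\mu<c_2\rho/R$.* If $\bar u$ varies by more than $\sigma/8$ on $P^*$, then $\|\nabla\bar u\|_{P^*}^2\ge c/\ell$ by (F1). The sets $P^*$ have bounded overlap, so (14) allows at most $C\ell^3R^{d-2}$ such cubes. On each remaining cube $|\bar u|>\sigma/4$, and hence

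$$|\Delta w|>\sigma/8\quad\text{throughout }P. \tag{15}$$

Let $\pi$ be the projection of $\mathbb R$ onto $[-C_2\rho,C_2\rho]$, and let $\Pi(a)=\int_0^a\pi$. Since $\pi$ is nondecreasing and 1-Lipschitz,

$$\Pi(b)-\Pi(a)\ge\pi(a)(b-a)+\tfrac12(\pi(b)-\pi(a))^2.$$

Let $g_k=\partial_kw$, where $\partial_k$ is the forward difference in direction $k$. Summing the last inequality over neighbours gives, on $Q_{4R}$,

$$\tfrac12|\nabla\pi(g_k)|^2\le\Delta\Pi(g_k)-\pi(g_k)\,\partial_k(\bar u+\xi).$$

Take a cutoff $\chi$ of width $R$ for $Q_{3R}$, and put $I_k=\sum\chi|\nabla\pi(g_k)|^2$. Then

$$\tfrac12I_k\le\sum\Pi(g_k)\Delta\chi-\sum\chi\pi(g_k)\partial_k\bar u-\sum\chi\pi(g_k)\partial_k\xi.$$

We bound the three sums in absolute value. The first is at most $C\rho R^{d-1}$, because $|\Pi(g_k)|\le C\rho R$ by (13). The second is at most $C\ell\rho R^{d-1}$, by (14) and the Cauchy–Schwarz inequality. In the third we move the difference onto $\chi\pi(g_k)$, obtaining the bound

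$$C\sqrt\mu\,\big(R^{d/2}I_k^{1/2}+\rho R^{d-1}\big).$$

Young's inequality and $\mu<c_2\rho/R$ now give

$$I_k\le C(\ell\rho R^{d-1}+\mu R^d)\le C\ell\rho R^{d-1}.$$

At a point of a counted cube, $\Delta w$ is the sum over $k$ of the backward differences of $g_k$. By (13), $\pi$ leaves all values involved unchanged. Thus (15) gives $\sum_k|\nabla\pi(g_k)|^2\ge(\Delta w)^2/d\ge c$ on each remaining cube. Each contributes at least $c\rho^d$ to $\sum_kI_k$, so there are at most $C\ell(R/\rho)^{d-1}$ of them.

Both $(R/\rho)^{d-1}$ and $R^{d-2}$ are at most $R^{d-1}/\rho$, which completes the proof. □

## 5 Numerical ranks and computational cost

Throughout this section, apart from Remark 1, the iterate lies in $\mathcal N(\mu)$. Let

$$\mathcal H(U)=\{p\in\mathbb R^\Lambda: Sp=0\text{ on }U\cap\Lambda\}.$$

Define $\operatorname{rk}_t(F,U)$ as the least codimension of a subspace of $\mathcal H(U)$ on which $\|p\|_F\le2^{-t}\|p\|$. If $F\subset\bigcup F_i$ and all $U_i\subset U$, then intersecting subspaces gives

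$$\operatorname{rk}_t(F,U)\le\sum_i\operatorname{rk}_{2t}(F_i,U_i),\qquad t\ge\ell. \tag{16}$$

Here we used that at most $N$ of the $F_i$ are needed to cover $F\cap\Lambda$, and that $\sqrt N\,2^{-t}\le1$.

### 5.1 Rank estimates

On a noncritical cube we can iterate a Caccioppoli inequality over nested layers. This technique is due to Bebendorf and Hackbusch [2]; see also [13].

**Lemma 4** *If $P$ is a noncritical dyadic cube of side $\rho\le n$, then $\operatorname{rk}_t(P,P^*)\le Ct^d$ for $t\ge\ell$.*

*Proof* Put $G=h^4(I+D_y)$ and $B=(\beta I+D_u)^{-1}$, viewed as functions on $\Lambda$. For $p\in\mathcal H(P^*)$, let $v=-G^{-1}\Delta p$ on $\Lambda$ and $v=0$ elsewhere. Then

$$\Delta p=-Gv,\qquad\Delta v=Bp\qquad\text{on }P^*\cap\Lambda. \tag{17}$$

We always have $B\le1/\beta$. Since $P$ is noncritical, (4) shows that either $G\le C\rho^{-4}$ throughout $P^*\cap\Lambda$, or $B\ge c$ throughout this set.

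Let $k\ge1$ be an integer, $\delta=\lfloor\rho/(4k)\rfloor$, and $\eta\in(0,1)$ a small constant. If $\eta\delta<1$, we impose $p=0$ on $P$, which takes at most $C(k/\eta)^d$ linear conditions. Otherwise we tile $\mathbb Z^d$ by blocks of side $\lfloor\eta\delta\rfloor$, and require $p$ and $v$ to have mean zero on each block meeting $P^*$. This again takes at most $C(k/\eta)^d$ conditions.

In the latter case, let $P_i$ be the set of points within distance $i\delta$ of $P$, for $0\le i\le4k$. Write $\|\cdot\|_i$ for norms on $P_i$, with norms of $\Delta f$ taken on $P_i\cap\Lambda$. For $f\in\{p,v\}$, (F1) and (12) give

$$\|f\|_i\le C\eta\delta\|\nabla f\|_{i+1},\qquad \delta^2\|\nabla f\|_i^2\le C\|f\|_{i+1}\big(\|f\|_{i+1}+\delta^2\|\Delta f\|_{i+1}\big), \tag{18}$$

with $C$ independent of $\eta$. Set $E_i=\|v\|_i+\delta^2\|p\|_i$. From (17), (18) and $B\le1/\beta$,

$$\|v\|_i\le C\eta E_{i+2},\qquad\delta\|\nabla v\|_i\le C\eta^{1/2}E_{i+3}. \tag{19}$$

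If $G\le C\rho^{-4}$, the same reasoning gives $\delta^2\|p\|_i\le C\eta E_{i+2}$. If instead $B\ge c$, take a cutoff $\chi$ of width $\delta$ for $P_i$. By (17) and the symmetry of $\Delta$,

$$c\|p\|_i^2\le\sum_\Lambda\chi(Bp^2+Gv^2)=\sum_\Lambda p\,\big(\chi\Delta v-\Delta(\chi v)\big)\le C\|p\|_{i+1}\big(\delta^{-1}\|\nabla v\|_{i+1}+\delta^{-2}\|v\|_{i+1}\big).$$

With (19), this gives $\delta^2\|p\|_i\le C\eta^{1/4}E_{i+4}$.

In both cases a sufficiently small constant $\eta$ yields $E_i\le\frac12E_{i+4}$. Since $G\ge h^4$, we have $\|v\|\le CN^2\|p\|$. Hence

$$\|p\|_P\le\delta^{-2}2^{-k}E_{4k}\le CN^22^{-k}\|p\|.$$

Taking $k=\lceil Ct\rceil$ proves the lemma. □

To treat an arbitrary cube, we surround it by a shell that meets few critical cubes.

**Theorem 3** *For an iterate in $\mathcal N(\mu)$, $t\ge\ell$ and integers $1\le R\le c_1n/30$,*

$$\operatorname{rk}_t(Q_R(x),Q_{5R}(x))\le C\ell^4t^dR^{d-2}. \tag{20}$$

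*For every face $F$ at a level with $m=2^j$,*

$$\operatorname{rk}_t(F,U_F)\le C\ell^5t^dm^{d-2}. \tag{21}$$

*Proof* For $R\le r<2R$, let $\Sigma_r=Q_{r+2}\setminus Q_r$, which lies in $Q_{3R}$. Let $n_r$ be the number of critical cubes of side at most $R$ that meet $\Sigma_r$. A cube of side $\rho$ meets at most $2\rho$ of these shells. Applying Lemma 3 to $Q_{3R}$ and summing over dyadic $\rho$ gives $\sum_rn_r\le C\ell^4R^{d-1}$. We fix $r$ with $n_r\le C\ell^4R^{d-2}$.

Cover $\Sigma_r$ by the dyadic cubes with side in $(R/2,R]$ that meet it. Repeatedly replace each critical cube of side greater than 1 by those of its children that meet $\Sigma_r$. We end with at most $C+2^dn_r$ cubes. Each is noncritical or a single point, and each has $P^*\subset Q_{5R}$. By Lemma 4 and (16),

$$\operatorname{rk}_t(\Sigma_r,Q_{5R})\le C\ell^4t^dR^{d-2}.$$

For $p\in\mathcal H(Q_{5R})$, the equations on $Q_r\cap\Lambda$ involve only values on $Q_r\cup\Sigma_r$. Solving them gives $\|p\|_{Q_r}\le\kappa\|p\|_{\Sigma_r}$. By Lemma 1, $\log_2\kappa\le C\ell$, so replacing $t$ by $Ct$ proves (20).

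For (21), group the points of $F$ by their distance from the complement of $U_F$. Those at distance in $[2^i,2^{i+1})$ lie within $2^{i+1}$ of the rim of $F$. They can therefore be covered by $C(m/2^i)^{d-2}$ cubes of radius $R=\lfloor c2^i\rfloor$ centred at such points. For small $c$, the cubes with radius $5R$ lie in $U_F$, and $R\le c_1n/30$. We apply (20) to each cube, or use one linear condition if $R=0$. Each group contributes at most $C\ell^4t^dm^{d-2}$ to (16), and there are at most $C\ell$ groups. □

*Remark 1* The estimate (20) fails for general diagonal scalings, even of polynomial size. Let $d=2$. Give $D_y$ and $D_u$ the entry $n^7$ on the diagonals $x_1-x_2\in3\mathbb Z$, and the entry 1 elsewhere. Suppose $Q_{5R+3}\subset\Lambda$, and let $S_0$ be the limit of $S$ as the large entries tend to infinity.

Away from the boundary, the vector equal to $(-1)^{x_1}$ on one of these diagonals and zero elsewhere has zero Laplacian off that diagonal. Hence $S_0$ annihilates it on $Q_{5R}$. Summation along diagonals shows that $S\succeq S_0\succeq cR^{-2}I$ on vectors supported in $Q_{5R}$, while $\|S-S_0\|\le Cn^{-3}$. Combinations of the diagonal vectors meeting $Q_R$ can thus be corrected into $\mathcal H(Q_{5R})$ with relative change $O(1/n)$. They satisfy $\|p\|_{Q_R}\ge n^{-1/2}\|p\|$ before correction, so for large $n$ the rank is at least $cR$.

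### 5.2 Cost of the factorization

The algorithm works in the reduced spaces $V_j$, whereas Theorem 3 concerns exact local solutions. The growth of the tolerances $\tau_j$ accounts for the difference.

**Lemma 5** *If $2^{-t}\le\tau_1$, then $\dim Y_F\le\operatorname{rk}_t(F,U_F)$ for every face $F$.*

*Proof* Let $F$ have level $j$ and adjacent cells $T,T'$. Put $X^+=X_F\oplus Z_T\oplus Z_{T'}\subset V_{j-1}$. The space of vectors supported in $U_F$ is the direct sum of $X^+$ and the spaces set aside at lower levels for parts inside $U_F$. Indeed, these spaces are independent and supported in $U_F$. Their dimensions add up to $|U_F\cap\Lambda|$, since each step preserves the total number of active and set-aside vectors belonging to $U_F$.

For $p\in X_F'$, let $q=p-\Psi_Fp\in V_{j-1}$. Then $q$ is orthogonal to $X^+$, and $\|q\|_S\le s_{\max}^{1/2}|p|$ by (9). Since $p$ vanishes on $F$, we have $\|q\|_F=|\Psi_Fp|$.

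Let $\phi$ be supported in $U_F$, and decompose it as above. By (10), and the argument for (11) applied to this decomposition,

$$|\langle q,\phi\rangle_S|\le\sqrt{2N\kappa}\,\tau_{j-1}\|q\|_S\|\phi\|_S.$$

The orthogonal projection $e$ of $q$ onto the vectors supported in $U_F$ therefore satisfies $\|e\|_S\le\sqrt{2N\kappa}\,\tau_{j-1}\|q\|_S$.

The vector $q-e$ lies in $\mathcal H(U_F)$ and depends linearly on $p$. On a subspace of $X_F'$ of codimension at most $\operatorname{rk}_t(F,U_F)$, we thus have

$$|\Psi_Fp|\le\tau_1\|q-e\|+\|e\|\le\big(\sqrt\kappa+\sqrt{2N}\,\kappa\big)\tau_{j-1}|p|\le\tau_j|p|.$$

The min–max principle for singular values gives the result. □

*Proof of Theorem 2(ii)* By Lemma 1, $\log_2(1/\tau_1)=J\log_2(3N\kappa)\le C\ell^2$. Lemma 5 and (21), with $t=C\ell^2$, give

$$\dim Y_F\le Ck_j,\qquad k_j:=\ell^{2d+5}m^{d-2},\quad m=2^j.$$

At levels $j-1$ and $j$, a box of side $O(m)$ meets $O(1)$ faces and contains $O(m^{d-2})$ edge nodes. It therefore carries $O(k_j)$ basis vectors. By the support property, only vectors assigned to parts within distance $O(m)$ are coupled.

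The basis vectors are never formed explicitly. We store their Gram matrix in the $S$ inner product, the local changes of basis, and Cholesky factors of the Gram matrices of the spaces set aside. Level $j$ then consists of $O(N/m^d)$ dense operations of order $O(k_j)$. As $d\le3$, the total cost is at most

$$C\sum_j\frac{N}{m^d}k_j^3=CN\ell^{6d+15}\sum_jm^{2d-6}\le CN\ell^{6d+16}.$$

Let $\mathcal R$ be the product of the changes of basis, so that its block columns $\mathcal R_Z$ span the spaces $Z$. By (8),

$$\widehat S^{-1}=\tfrac34\,\mathcal R\operatorname{blkdiag}\big(\mathcal R_Z^\top S\mathcal R_Z\big)^{-1}\mathcal R^\top.$$

Applying these factors in turn costs at most $C\sum_j(N/m^d)k_j^2\le CN\ell^{4d+10}$ operations. □

## 6 Concluding remarks

When state and control bounds are active together, the matching approximation has no upper eigenvalue bound independent of $\mu$, even on the central path. For problem (2), the multilevel approximation restores the interval $[\frac12,1]$ of the unconstrained case. Its cost is nearly linear for every iterate in $\mathcal N(\mu)$, with only polylogarithmic dependence on $1/\mu$.

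The eigenvalue bounds are independent of all parameters, but the constant in the cost depends on $\beta$, $\Gamma$ and the data. The logarithmic exponents are large, and we make no claim about practical running times or rounding errors. We have not analysed the outer iteration, and the step rule in [14] does not itself enforce (4)–(6). Extending the cost bound to consistent mass matrices, unstructured meshes and other PDE operators remains open.
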